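# The Price of Risk Aversion in the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the metric capacitated vehicle routing problem (CVRP) with a free fleet size and correlated demands given by scenarios. The load of every route must satisfy a fixed criterion that respects the increasing convex order. We show that a single number $\kappa\in[1,\infty]$, read off from the criterion, determines the approximability of the problem up to an additive constant. A randomized algorithm achieves the ratio $\kappa+2.2$, and every constant ratio below $\kappa$ is NP-hard, even in the Euclidean plane with arbitrarily small demands. For the conditional value-at-risk of the worst $\epsilon$-fraction of outcomes, $\kappa=1/\epsilon$. For the entropic risk, for $\phi$-divergence ambiguity sets and for mean-covariance chance constraints, every constant ratio is NP-hard. The two-index vehicle flow relaxation has worst-case integrality gap between $\kappa$ and $2\kappa+3/2$ even with its strongest demand estimator, and its gap is polynomial under a quadratic disutility. Finally, we give efficiently separable inequalities that make the gap polylogarithmic for every convex criterion, provided that the scenarios are equiprobable and each demand is at most an inverse-logarithmic fraction of the capacity.

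**Keywords:** Capacitated Vehicle Routing Problem; Risk Measures; Distributionally Robust Optimization; Hardness of Approximation; Integrality Gap.

## 1 Introduction

The *capacitated vehicle routing problem* (CVRP; Dantzig and Ramser, 1959) seeks a cheapest set of depot-based routes that serve all customers without overloading a vehicle. If the routes are fixed before the demands are known, then the load of a route is random, and the planner needs a criterion that says which random loads are acceptable. Common choices bound the conditional value-at-risk (CVaR), an expected disutility or a riskiness index of the load, possibly in the worst case over a set of distributions.

Ghosal, Ho and Wiesemann (2021) show that a wide range of such models fit one two-index vehicle flow formulation, in which only a *demand estimator* changes from model to model. In their experiments, risk and ambiguity add little to the difficulty of the deterministic problem. Their formulation is exact for every monotone criterion, however, so its exactness cannot tell easy criteria from hard ones. Two questions remain. Which criteria make routing harder, and by how much? And how strong a bound can a demand estimator provide?

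We answer both questions in the worst case. Let $Q$ be the largest deterministic load that the criterion accepts, and let $Q_0$ be the largest number such that every load with mean below $Q_0$ is accepted. Planning with mean demands and capacity just below $Q_0$ is safe, but it loses up to a factor $\kappa=Q/Q_0$ because it ignores risk pooling. We show that, unless P = NP, no efficient algorithm can guarantee to recover any constant part of this factor.

Our contributions, all for metric costs and scenario-based demands, are as follows.

(i) For every risk-averse criterion and a free fleet size, we prove that the ratio $\kappa+2.2$ is attainable in expectation and that every constant ratio below $\kappa$ is NP-hard. In particular, unless P = NP, a constant ratio is possible only if $\kappa<\infty$. For a limited fleet and small demands, $\kappa$ is also the amount of spare capacity at which constant ratios become possible.

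(ii) We show that no demand estimator brings the worst-case integrality gap of the two-index formulation below $\kappa$. Under a quadratic disutility the gap is $\Omega(n^{1/8})$ for $n$ customers.

(iii) We introduce capacity inequalities in which the customer set may vary with the scenario. They use only the original variables, and the ones we need are separated by minimum cuts. For every convex criterion, equiprobable scenarios and small demands, they yield a polylogarithmic gap and approximation ratio. Under a standard complexity assumption, a polylogarithmic loss is unavoidable in this generality.

To our knowledge, the approximability of this class of problems has not been characterized before. Work on the robust and chance constrained CVRP has concentrated on exact methods (Gounaris et al., 2013; Dinh et al., 2018; Ghosal and Wiesemann, 2020). For deterministic demands, constant ratios go back to Haimovich and Rinnooy Kan (1985) and Altinkemer and Gavish (1987); see Blauth et al. (2023), Friggstad et al. (2022) and Zhao and Xiao (2026) for improvements. Our upper bound $\kappa+2.2$ is a direct adaptation of the algorithm of Friggstad et al. The new part of (i) is the matching lower bound.

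With scenario demands, the problem contains vector bin packing, whose hardness (Chekuri and Khanna, 2004; Sandeep, 2021) comes from large items. In our hard instances the demands are tiny and an optimal packing is evident, so the difficulty lies in the routing. Independent demands, for which Kleinberg et al. (2000) give packing algorithms, are outside our scope. Gørtz et al. (2012) study a different, two-stage routing model with recourse. They give a polylogarithmic approximation and, under the Unique Games Conjecture, rule out constant ratios using hyperedges as scenarios.

Our reduction borrows the idea of a critical branching process from lower bounds for the group Steiner tree problem (Halperin and Krauthgamer, 2003; Halperin et al., 2007). We need a version that lies in the plane and in which good routes partition all customers, and we analyze it by an entropy argument. Our integrality gap resembles the gap between dynamic and oblivious routing in network design (Goyal et al., 2011). The closest relatives of our inequalities are the scenario recourse inequalities of Ota and Fukasawa (2026), which bound depot returns scenario by scenario in a recourse model. Our rounding uses the tree embeddings of Fakcharoenphol et al. (2004) and a form of the tree rounding of Garg et al. (2000).

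Section 2 defines the problem. Sections 3, 4 and 5 present contributions (i), (ii) and (iii), and Section 6 concludes. All proofs are in Appendix A.

**Notation.** We write $[t]_+=\max\{t,0\}$, and $q(S)=\sum_{i\in S}q_i$ for a vector $q$ and an index set $S$. For a vector $x$ indexed by arcs, $x[S]=\sum_{i\notin S}\sum_{j\in S}x_{ij}$ is the flow into $S$.

## 2 Problem Formulation

An instance has a depot $0$, customers $V_C=\{1,\dots,n\}$ with $n\ge2$, and symmetric costs $c_{ij}\ge0$ that satisfy the triangle inequality. Customers may share a location. The random demand vector $\tilde q$ equals $q^w\ge0$ with probability $p_w>0$ for $w=1,\dots,W$. The scenarios are listed in the input, and $\mu_i=\mathbb E[\tilde q_i]$.

A *criterion* $\mathcal A$ is a set of finitely supported distributions on $\mathbb R_+$. We call a random variable $X$ *acceptable*, and write $X\in\mathcal A$, if its distribution is in this set. We assume throughout:

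**(R)** $\mathcal A$ is *risk averse*: if $Y\in\mathcal A$ and $\mathbb E[X-t]_+\le\mathbb E[Y-t]_+$ for all $t\ge0$, then $X\in\mathcal A$.

**(Q)** There is a largest acceptable constant $Q\in(0,\infty)$, which serves as the unit of demand.

By (R), any load that is pointwise below an acceptable load is acceptable. By Jensen's inequality, every acceptable load has mean at most $Q$. Convexity of $\mathcal A$ is not needed until Section 5.

A route $R$ is *feasible* if $\tilde q(R)\in\mathcal A$, and we assume that all single-customer routes are feasible. The problem CVRP($\mathcal A$) asks for a cheapest partition of $V_C$ into feasible routes, and OPT denotes its optimal value. The number of routes is free unless stated otherwise. The criterion is fixed, and algorithms may test membership in $\mathcal A$.

We define the *pooling ratio* of $\mathcal A$ as
$$\kappa=Q/Q_0\in[1,\infty],\qquad\text{where } Q_0=\inf\{\mathbb E X: X\notin\mathcal A\}.$$

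**Example 1** (Pooling Ratios). *Let $U$ be convex and non-decreasing, with $U(t)>U(Q)$ for $t>Q$ and asymptotic slope $U'(\infty)$. Then $\mathbb E\,U(X)\le U(0)+U'(\infty)\,\mathbb EX$, and loads that are very large with very small probability approach equality. This gives the second row of the table, of which the next three rows are special cases. The CVaR of the worst $\epsilon$-fraction of outcomes is at most $\mathbb EX/\epsilon$, with equality if $\mathbb P[X>0]\le\epsilon$.*

| Criterion | $\kappa$ |
|---|---|
| CVaR of the worst $\epsilon$-fraction at most $Q$ | $1/\epsilon$ |
| Expected disutility $\mathbb E\,U(X)\le U(Q)$ | $Q\,U'(\infty)/(U(Q)-U(0))$ |
| Expectile of level $\alpha\in[1/2,1)$ at most $Q$ | $\alpha/(1-\alpha)$ |
| Essential riskiness index with threshold $Q$ at most $\beta>0$ | $\max\{1,Q/\beta\}$ |
| Entropic risk, requirements violation index, quadratic disutility $\mathbb EX^2\le Q^2$ | $\infty$ |
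| Worst case $\max X\le Q$ (robust CVRP) | $\infty$ |

The model also covers the scenario-wise ambiguity sets of Ghosal et al. (2021) with known scenario probabilities. By their Theorem 4, which adapts a result of Long et al. (2020), such a set contains an efficiently computable distribution with $W(2n+1)$ atoms that maximizes $\mathbb E f(\tilde q(R))$ for all convex $f$ and all $R$ at once. By (R), it suffices to impose the criterion under this distribution.

The lower bounds rest on the following property: a load that is rarely positive gains nothing from pooling.

**Lemma 1.** *For every $Q'>Q_0$ there is a constant $C$ such that*
$$\mathbb EX\le Q'+C\cdot\mathbb P[X>0]\qquad\forall X\in\mathcal A.\tag{1}$$

Several results refer to instances with *small demands*:

**(S)** $q_i^w\le Q/(2\ln(4nW))$ for all $i$ and $w$.

## 3 Approximability of CVRP($\mathcal A$)

### 3.1 The Threshold

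**Theorem 1.** *Fix any criterion $\mathcal A$.*

*(i) If $\kappa<\infty$, a randomized polynomial-time algorithm finds a feasible route plan of expected cost at most $(\kappa+2.2)\,\mathrm{OPT}$.*

*(ii) For every constant $\alpha<\kappa$, it is NP-hard to approximate CVRP($\mathcal A$) within a factor $\alpha$. This holds in the Euclidean plane, with equiprobable scenarios and identically distributed demands that satisfy* (S) *and are below any fixed fraction of $Q$.*

For the 90%-CVaR, for example, the threshold lies between $10$ and $12.2$. The lower bound also reaches two standard models of ambiguity.

**Corollary 1.** *The following problems are NP-hard to approximate within any constant, even in the Euclidean plane.*

*(i) CVRP($\mathcal A$) with the criterion imposed under all scenario probabilities $p'$ that satisfy $\sum_wp_w\,\phi(p'_w/p_w)\le\theta$. Here $\mathcal A$ is any criterion, $\theta>0$ is fixed, and $\phi:\mathbb R_+\to\mathbb R$ is convex with $\phi(1)=0$.*

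*(ii) The CVRP with route constraints $\mu(R)+z\big(\sum_{i,j\in R}\Sigma_{ij}\big)^{1/2}\le\bar Q$, for fixed $z>0$ and a positive semidefinite, entrywise nonnegative matrix $\Sigma$.*

Part (i) includes Kullback-Leibler and total variation balls of any positive radius, even for a risk-neutral planner. Part (ii) is the chance constrained CVRP with normal demands, or with known means and covariances.

The same number $\kappa$ governs the problem with a limited fleet. For $\sigma\ge1$, let $m_\sigma=\lceil\sigma\,\mu(V_C)/Q\rceil+1$, so that $\sigma$ measures the fleet's capacity relative to the expected demand.

**Theorem 2.** *Fix $\mathcal A$ and $\sigma\ge1$, and allow at most $m_\sigma$ routes.*

*(i) If $\sigma>\kappa$, there is $\xi>0$ such that instances with all $\mu_i\le\xi Q$ admit a randomized $(\sigma+3/2)$-approximation.*

*(ii) If $\sigma<\kappa$, every constant ratio is NP-hard on the instances described in Theorem 1 (ii), even if a feasible route plan is supplied.*

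The hard instances have demands that are rare and spatially correlated, and some such feature is necessary. If $q_i^w\le r\mu_i$ for a constant $r$, then every route with mean load at most $Q/r$ is feasible, and the proof of Theorem 1 (i) gives the ratio $r+2.2$ for every criterion. The experiments of Ghosal et al. (2021) have $r=1.2$, so they are consistent with our results.

### 3.2 The Hard Instances

We start from a gap problem on hypergraphs. Hyperedges may be repeated.

**Proposition 1.** *There is $\delta_0>0$ for which it is NP-hard to distinguish the following cases for a regular 3-uniform hypergraph $(B,\mathcal E)$ with $b=|B|\ge1000$.*

*YES: $B$ can be partitioned into sets $B_0,B_1,B_2$, each of which meets every hyperedge exactly once.*

*NO: For every $A\subseteq B$, at least a $\delta_0$-fraction of the hyperedges $e$ satisfy $|A\cap e|\ne1$.*

Fix such a hypergraph, integers $H\ge2$, $K\ge1$ and $D\ge0$, and $\gamma\in[0,1)$. Set $M=3^H$ and $\tau=3/b$. Consider the tree whose nodes of depth $h\le H$ are the words of length $h$ over $B$.

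**Locations.** Let $g$ map $B$ bijectively to the first $b$ points, in row order, of the grid $\{0,\dots,\lceil\sqrt b\rceil-1\}^2$. Place the node $a_1\cdots a_h$ at $\sum_{j\le h}\tau^jg(a_j)$ and the depot at $(-D,0)$. Each leaf hosts $K$ customers. Since the image of $g$ contains the origin, every node shares its position with a leaf.

**Scenarios.** The root is *active*. Each active internal node $u$ independently draws a uniformly random hyperedge $e$ and activates its three children $ua$, $a\in e$. Customers at active leaves have demand $(1-\gamma)Q/K$, and all others have demand zero.

There are $|\mathcal E|^{(M-1)/2}$ equiprobable scenarios, which is polynomial for fixed $H$. Each has exactly $M$ active leaves. If $M$ divides $K$, then $M$ vehicles suffice, because each can take an equal share of every location. Those routes are long, however. Let $\operatorname{len}(R)$ be the cost of a route $R$ without its two depot arcs.

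**Proposition 2.** *There is $\eta_H=O(H^{-2}\log^2H)$, independent of the hypergraph, such that the following holds.*

*(i) In the YES case, there is a plan with $M$ routes, each of cost at most $2D+6H$ and of load exactly $(1-\gamma)Q$ in every scenario.*

*(ii) In the NO case, every route satisfies $\mathbb P[\tilde q(R)>0]\le\eta_H\,(1+\operatorname{len}(R))$.*

Thus short routes can hedge perfectly in the YES case. In the NO case, a route with $\operatorname{len}(R)=O(H)$ is empty with probability close to one, and Lemma 1 bounds its mean load by about $Q_0$. Letting $H$ grow with the input gives a quantitative bound.

**Corollary 2.** *Let $\delta>0$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm achieves the ratio $(\log n)^{1-\delta}$ for the robust CVRP, or $(\log n)^{1/2-\delta}$ for the quadratic disutility. This holds in the plane, with $n^{O(1)}$ equiprobable scenarios and under* (S).

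## 4 Limits of Demand Estimators

For a demand estimator $d$, the linear relaxation of the two-index formulation with a free fleet is
$$\mathrm{LP}(d)=\min\Big\{\sum_{i\ne j}c_{ij}x_{ij}\;:\;x\ge0,\ \ \sum_jx_{ij}=\sum_jx_{ji}=1\ \ \forall i\in V_C,\ \ x[S]\ge d(S)\ \ \forall\,\emptyset\ne S\subseteq V_C\Big\}.$$
Let $\bar d(S)$ be the least number of feasible routes that partition $S$. Any estimator that cuts off no feasible plan satisfies $d\le\bar d$, so $\bar d$ is the strongest choice. At the other end is the estimator $d^\mu(S)=\max\{1,\lceil\mu(S)/Q\rceil\}$, which ignores risk. The packing estimator of Ghosal et al. (2021) lies between the two.

**Theorem 3.** *Fix $\mathcal A$ and let $d^\mu\le d\le\bar d$.*

*(i) The supremum of $\mathrm{OPT}/\mathrm{LP}(d)$ over all instances lies between $\kappa$ and $2\kappa+3/2$. The lower bound holds in the Euclidean plane.*

*(ii) For the quadratic disutility, there are instances with $W\le n$ equiprobable scenarios that satisfy* (S) *and have $\mathrm{OPT}/\mathrm{LP}(d)=\Omega(n^{1/8})$.*

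In the worst case, then, the strongest estimator improves on the one that ignores risk by at most a constant factor.

## 5 Scenario-Dependent Capacity Inequalities

An estimator examines the same customer set in all scenarios. It misses plans in which each set is rarely congested although some set is congested in most scenarios. We now let the set depend on the scenario. We assume:

**(C)** The acceptable random variables on any finite probability space form a convex set.

All criteria in Example 1 satisfy (C). We call
$$U(t)=\sum_{j=1}^Ja_j[t-u_j]_+,\qquad a_j,u_j>0,$$
a *$\lambda$-surrogate*, where $\lambda\ge1$, if every nonnegative function $X$ of the scenario satisfies
$$X\in\mathcal A\ \Longrightarrow\ \mathbb E\,U(X)\le1\ \Longrightarrow\ X/\lambda\in\mathcal A.$$
Let $p_{\min}=\min_wp_w$. The function $[t-Q]_+/(\epsilon Q)$ is a 2-surrogate for the CVaR, and for the worst case if we take $\epsilon=p_{\min}$. Other criteria are handled by the dyadic decomposition that is standard for symmetric norms (see, e.g., Kesselheim et al., 2024).

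**Proposition 3.** *Under* (C), *a $6J$-surrogate with $J=\lceil\log_2(1/p_{\min})\rceil+1$ terms can be computed in polynomial time.*

**Proposition 4.** *Let $U$ be a surrogate. For all $T\subseteq V_C$ and all sets $S_{wj}\subseteq T$, every feasible route plan satisfies*
$$\sum_{w=1}^Wp_w\sum_{j=1}^Ja_j\Big(q^w(S_{wj})-u_j\,x[S_{wj}]\Big)\ \le\ x[T].\tag{2}$$
*For fixed $T$, these inequalities can be separated with $WJ$ minimum cut computations.*

Let $T_r=\{i\in V_C:c_{0i}\ge r\}$. Let $\mathrm{LP}^\star$ be the value of $\mathrm{LP}(1)$ after adding (2) for the at most $n$ nonempty sets $T_r$, $r>0$. It is a lower bound on OPT, and the ellipsoid method computes it in polynomial time.

**Theorem 4.** *Assume* (C) *and* (S), *and let $U$ be a $\lambda$-surrogate with $J$ terms. A randomized polynomial-time algorithm finds, with probability at least $1/2$, a feasible route plan of cost*
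$$O\big(\lambda\log^2n\cdot\log(nWJ)\big)\cdot\mathrm{LP}^\star.$$
*The factor is $O(\log^4(nW))$ for every convex criterion if the scenarios are equiprobable. It is $O(\log^3(nW))$ for the CVaR and the worst case under arbitrary probabilities.*

On the instances of Theorem 3 (ii), the inequalities (2) reduce the gap from $\Omega(n^{1/8})$ to $O(\log^4n)$.

Some restriction like (S) is needed. Place the vertices of a graph at one location, and let each edge be a scenario with demand $Q$ at its endpoints. The robust CVRP then becomes graph coloring, for which the ratio $n^{1-\delta}$ is NP-hard (Zuckerman, 2007).

## 6 Conclusions

For correlated scenario demands, the pooling ratio $\kappa$ determines the approximability of risk-averse routing up to an additive constant, and the strength of the two-index relaxation up to a constant factor. When $\kappa$ is large or infinite, the criterion is convex and the demands are small, scenario-dependent inequalities provide guarantees that no demand estimator can match.

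These are worst-case statements. Our lower bounds do not cover independent demands or a fixed number of scenarios, and the exponents in Corollary 2 and Theorem 4 do not match. We have not tested the inequalities (2) computationally.

## Appendix A: Proofs

Throughout, we normalize $Q=1$, so that $Q_0=1/\kappa$. We prove Propositions 1 and 2 before the theorems that use them.

**Proof of Lemma 1.** Choose $Y\notin\mathcal A$ with $\mathbb EY<Q'$, and let $y=\max Y>0$. Suppose that $X\in\mathcal A$ has $\mathbb EX\ge Q'$ and $\mathbb P[X>0]\le Q'/y$. For $t\in[0,y]$,
$$\mathbb E[X-t]_+\ge\mathbb EX-t\,\mathbb P[X>0]\ge Q'(1-t/y)\ge\mathbb E[Y-t]_+,$$
where the last step uses $[Y-t]_+\le Y(1-t/y)$. For $t>y$ the right-hand side is zero. Thus (R) gives $Y\in\mathcal A$, a contradiction.

Every acceptable $X$ therefore has $\mathbb EX<Q'$ or $\mathbb P[X>0]>Q'/y$. As $\mathbb EX\le1$, inequality (1) holds with $C=y/Q'$. □

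**Proof of Proposition 1.** Feige et al. (2002) show that the following is NP-hard for some $\delta_1>0$: distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\delta_1$-fraction of the edges monochromatic. We may assume $\delta_1\le1/5$ and, by taking disjoint copies, that the graph has $\nu\ge1000$ vertices.

Let $B$ consist of the pairs $(v,k)$ and $(f,k)$, where $v$ is a vertex, $f$ is an edge and $k\in\mathbb Z_3$. The hyperedges are:

- $\{v\}\times\mathbb Z_3$ for each vertex $v$;
- five copies of $\{f\}\times\mathbb Z_3$ for each edge $f$;
- $\{(u,k),(v,k),(f,k)\}$ for each edge $f=uv$ and each $k$.

This hypergraph is 6-regular and has $21\nu$ hyperedges.

Given a proper coloring $\chi$, let $\chi(f)$ be the color missing from the endpoints of $f$. The sets $B_k=\{(a,\chi(a)+k)\}$, with $a$ ranging over vertices and edges, form a YES partition.

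Now suppose that the graph is of the second kind, and let $A\subseteq B$. Call $e$ *bad* if $|A\cap e|\ne1$. If $\{v\}\times\mathbb Z_3$ is not bad, give $v$ the color that $A$ selects; otherwise color $v$ arbitrarily. Each monochromatic edge has an endpoint whose triple is bad, or it has a bad triple of the third type. A bad triple accounts for at most five edges. Hence at least $\delta_1\nu/2$ hyperedges are bad, and we can take $\delta_0=\delta_1/42$. □

The proof of Proposition 2 needs two lemmas. Let $\psi(t)=t\ln t$ with $\psi(0)=0$.

**Lemma 2.** *For $s_1,s_2,s_3\in[0,1]$, let $r=1-\prod_i(1-s_i)$ and $\pi=\sum_{i<j}s_is_j$. Then*
$$\sum_is_i\ge r+\tfrac23\pi\qquad\text{and}\qquad\sum_i\psi(s_i)\ge\psi(r)-4\sqrt\pi.$$

*Proof.* Let $t=\sum_is_i$, and assume $t>0$. We have $t-r=\pi-s_1s_2s_3\in[2\pi/3,\pi]$, which gives the first claim.

From $\ln(1+y)\le\sqrt y$ and the Cauchy-Schwarz inequality,
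$$\sum_is_i\ln(t/s_i)\le\sum_i\sqrt{s_i(t-s_i)}\le\sqrt{6\pi}.$$
Since $t\ge r$, it follows that
$$\sum_i\psi(s_i)\ge t\ln r-\sqrt{6\pi}\ge\psi(r)-\pi\ln(1/r)-\sqrt{6\pi}.$$
Each $s_i$ is at most $r$, so $\sqrt\pi\le\sqrt3\,r$ and $\pi\ln(1/r)\le\sqrt{3\pi}\,r\ln(1/r)\le\sqrt{3\pi}/\mathrm e$. Finally, $\sqrt6+\sqrt3/\mathrm e<4$. □

For a nonempty set $T$ of leaves, let $N_h$ be $\tau^h$ times the number of its ancestors of depth $h$, where a leaf counts as its own ancestor. Put $N=\sum_{h=0}^HN_h$.

**Lemma 3.** *In the NO case, the probability $s$ that $T$ contains an active leaf is $O(H^{-2}\log^2H)\cdot N$.*

*Proof.* For a node $u$, let $s_u$ be the probability that a leaf of $T$ below $u$ is active, given that $u$ is active. It is positive exactly for the ancestors of $T$.

Fix an internal ancestor $u$. For a hyperedge $e$, let $r_e$ and $\pi_e$ be the quantities of Lemma 2 for the numbers $s_{ua}$, $a\in e$. Write $\mathbb E_e$ for the average over hyperedges. Independence of the subtrees gives $s_u=\mathbb E_er_e$. Regularity gives $\mathbb E_e\sum_{a\in e}f(a)=\tau\sum_{a\in B}f(a)$ for every function $f$. Lemma 2 thus yields
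$$\tau\sum_as_{ua}\ge s_u+\tfrac23\,\mathbb E_e\pi_e.\tag{3}$$

Let $\Delta(r)=r\ln(r/s_u)-r+s_u\ge0$, so that $\mathbb E_e\Delta(r_e)=\mathbb E_e\psi(r_e)-\psi(s_u)$. Consider $A=\{a:s_{ua}>s_u/6\}$.

- If $e$ misses $A$, then $r_e\le s_u/2$. As $\Delta$ decreases on $[0,s_u]$, we get $\Delta(r_e)\ge s_u(1-\ln2)/2\ge s_u/7$.
- If $e$ meets $A$ at least twice, then $\sqrt{\pi_e}\ge s_u/6$.

In the NO case, a $\delta_0$-fraction of the hyperedges is of one of these two types. Hence $\mathbb E_e[\Delta(r_e)+\sqrt{\pi_e}]\ge\delta_0s_u/7$, and Lemma 2 gives
$$\frac{\delta_0}7\,s_u\le\tau\sum_a\psi(s_{ua})-\psi(s_u)+5\,\mathbb E_e\sqrt{\pi_e}.\tag{4}$$

Summing over the ancestors $u$ of depth $h$, define
$$F_h=\tau^h\sum_us_u,\qquad L_h=-\tau^h\sum_u\psi(s_u),\qquad\Pi_h=\tau^h\sum_u\mathbb E_e\pi_e,$$
the last for $h<H$. Then (3), (4) and the Cauchy-Schwarz inequality give
$$F_{h+1}\ge F_h+\tfrac23\Pi_h,\qquad\frac{\delta_0}7F_h\le L_h-L_{h+1}+5\sqrt{N_h\Pi_h}.$$
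In particular, $s=F_0\le\dots\le F_H\le N$. Since $0\le-\psi(t)\le\sqrt t$ on $[0,1]$, we also have $0\le L_h\le\sqrt{N_hF_h}$. Summing over $h_1\le h<h_2$ and applying the Cauchy-Schwarz inequality again, we obtain
$$\frac{\delta_0}7(h_2-h_1)F_{h_1}\le\sqrt{NF_{h_1}}+5\sqrt{\tfrac32NF_{h_2}}\le8\sqrt{NF_{h_2}}.\tag{5}$$

We may assume that $N/s<H^2$ and, since $s\le1\le N$, that $H$ is large. Let $I=\lceil2\log_2H\rceil$, and consider $I$ consecutive depth intervals of length $\lfloor H/I\rfloor$. Over all of them, $F_h$ grows by a factor less than $H^2\le2^I$. Hence one interval $[h_1,h_2]$ has $F_{h_2}\le2F_{h_1}$. For this interval, (5) gives
$$s\le F_{h_1}\le\frac{2\cdot56^2\,N}{\delta_0^2\lfloor H/I\rfloor^2}.\qquad□$$

**Proof of Proposition 2.** For an internal node $u$ of depth $h-1$, let $G_u$ be a tree that connects the positions of its $b$ children by grid steps of length $\tau^h$. It contains the position of $u$, and its length is at most $b\tau^h=3\tau^{h-1}$.

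In the YES case, regularity implies $|B_k|=b/3$. The $M$ sets $B_{k_1}\times\dots\times B_{k_H}$ partition the leaves. By induction on the depth, each of them contains exactly one active leaf in every scenario.

Each such set has $\tau^{-(h-1)}$ ancestors of depth $h-1$. The trees $G_u$ of its internal ancestors therefore connect it to the origin with total length at most $3H$. Doubling this graph, adding the trip from and to the depot, and shortcutting proves (i).

For (ii), consider two leaves whose words first differ in position $h$. Since $b\ge1000$, their distance is at least
$$\tau^h\Big(1-\frac{\sqrt{2b}\,\tau}{1-\tau}\Big)\ge\frac12\sum_{j\ge h}\tau^j.$$
Let $T$ be the set of leaves that $R$ visits. For each $j\ge1$, at least $N_j\tau^{-j}-1$ steps of $R$ change the ancestor of depth $j$. Thus
$$\operatorname{len}(R)\ge\tfrac12\sum_{j=1}^H(N_j-\tau^j)\ge\tfrac12(N-2).$$
Hence $N\le2(1+\operatorname{len}(R))$, and Lemma 3 proves (ii). □

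**Proof of Theorem 1.** *Part (i).* We follow Friggstad et al. (2022). Every feasible route has mean load at most $1$ and costs at least twice its largest depot distance. Hence
$$\mathrm{Rad}:=2\sum_ic_{0i}\mu_i\le\mathrm{OPT}.$$
Fix rationals $Q_1,\xi>0$ with $Q_1+\xi<Q_0$ and $1/Q_1\le\kappa+0.001$. Call $i$ *large* if $\mu_i>\xi$, and *small* otherwise.

A feasible route contains at most $1/\xi$ large customers. We can thus list all feasible routes that consist of large customers and compute a cheapest fractional cover $y$ of the large customers by these routes. Its cost is at most OPT. Select each route independently with probability $\min\{1,0.694\,y_R\}$, and shortcut repeated customers. Each large customer remains unserved with probability at most $\mathrm e^{-0.694}<1/2$.

Compute a Christofides tour through the depot and the unserved customers. It costs at most $\frac32\mathrm{OPT}$. In tour order, lay out consecutive half-open intervals of lengths $\mu_i$. Mark a customer if its interval contains a point of a uniformly shifted grid of spacing $Q_1$. This happens with probability at most $\mu_i/Q_1$.

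Return to the depot after each marked small customer, at extra cost at most $2c_{0i}$. Return before and after each marked large customer, at extra cost at most $4c_{0i}$. Every resulting route is a single customer or has mean load at most $Q_1+\xi<Q_0$, so it is feasible. The expected total cost is at most
$$(0.694+1.5)\,\mathrm{OPT}+\mathrm{Rad}/Q_1\le(\kappa+2.2)\,\mathrm{OPT}.$$

*Part (ii).* Fix $Q'>Q_0$ and $\gamma\in[0,1)$ with $(1-\gamma)/Q'>\alpha$, and take $C$ from Lemma 1. Use the instance of Section 3.2 with $D=\lceil H^{3/2}\rceil$, where $H$ is a large constant. A polynomially large $K$ makes the demands as small as required, and they are identically distributed by regularity. In the YES case, $\mathrm{OPT}\le M(2D+6H)$.

In the NO case, consider a feasible plan with $m$ routes and cost $Z$, and let $\mathrm{Len}=\sum_R\operatorname{len}(R)$. Every customer is at distance at least $D$ from the depot, so $Z\ge2Dm+\mathrm{Len}$. Summing (1) over the routes and using Proposition 2 (ii),
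$$(1-\gamma)M\le mQ'+C\eta_H(m+\mathrm{Len}).\tag{6}$$
The right-hand side is at most $Z\,(Q'/(2D)+C\eta_H)$. Therefore
$$\frac Z{M(2D+6H)}\ge\frac{2D}{2D+6H}\cdot\frac{1-\gamma}{Q'+2CD\eta_H}.\tag{7}$$
As $H\to\infty$, both $H/D$ and $D\eta_H$ tend to zero. The bound then tends to $(1-\gamma)/Q'>\alpha$, so it exceeds $\alpha$ for some constant $H$. □

**Proof of Corollary 1.** The proof of Theorem 1 (ii) uses only that loads bounded by $1$ are feasible and that feasible loads satisfy (1).

In (i), the first property is clear. For the second, fix $Q'\in(0,1)$ and let $k=1/Q'$. Let $X$ be a feasible load with $s=\mathbb P[X>0]<1/k$. Multiply the probabilities on $\{X>0\}$ by $k$, and the others by $(1-ks)/(1-s)$. The divergence of the result is
$$s\,\phi(k)+(1-s)\,\phi\Big(\frac{1-ks}{1-s}\Big),$$
which is at most $\theta$ for all $s$ below some $s_0\in(0,1/k)$. For such $s$, feasibility implies $k\,\mathbb EX\le1$. For all other $s$ we still have $\mathbb EX\le1$. So (1) holds with $C=1/s_0$, for arbitrarily small $Q'$.

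In (ii), the criterion $\mathbb EX+z(\mathbb EX^2)^{1/2}\le\bar Q$ satisfies (R) and (Q). It has $\kappa=\infty$, since $\mathbb EX\le(\mathbb P[X>0]\,\mathbb EX^2)^{1/2}$. With $\mu=\mathbb E[\tilde q]$ and $\Sigma=\mathbb E[\tilde q\tilde q^\top]$, it defines the same feasible routes as the stated constraint. □

**Proof of Theorem 2.** For (i), run the algorithm of Theorem 1 with $Q_1\ge1/\sigma$ and $Q_1+\xi<Q_0$. There are no large customers. At most $\lceil\mu(V_C)/Q_1\rceil$ customers are marked, so there are at most $m_\sigma$ routes. The expected cost is at most $\frac32\mathrm{OPT}+\sigma\,\mathrm{Rad}$.

For (ii), take $D=\gamma=0$ and let $M$ divide $K$. Then $M\le m_\sigma\le\sigma M+2$, and sharing every location equally among $M$ vehicles gives a feasible plan. Choose $Q'>Q_0$ with $\sigma Q'<1$.

In the YES case the optimum is at most $6HM$. In the NO case, (6) with $m\le\sigma M+2$ gives $\mathrm{Len}=\Omega(M/\eta_H)$ for large $H$. The ratio is $\Omega(H/\log^2H)$, which exceeds any given constant for a suitable constant $H$. □

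**Proof of Corollary 2.** Take $H=\lceil(\ln b)^{1/\delta}\rceil$, $D=H$, $\gamma=0$ and $K=bM$. Replace the scenarios by $W=H^4b^H$ independent samples. The instance has quasi-polynomial size, satisfies (S) for large $b$, and has $\log n=O(H^{1+\delta})$. Proposition 2 (i) still holds, so $\mathrm{OPT}\le8HM$ in the YES case.

Consider the NO case. By Hoeffding's inequality, the sample frequency with which a given set of leaves contains an active leaf exceeds its probability by more than $H^{-2}$ with probability at most $\exp(-2b^H)$. There are $2^{b^H}$ such sets. So with high probability, Proposition 2 (ii) holds for the sample with $\eta'=\eta_H+H^{-2}$.

Acceptable loads satisfy $\mathbb EX\le\mathbb P[X>0]^\beta$, with $\beta=1$ for the worst case and $\beta=1/2$ for the quadratic disutility. By concavity, a feasible plan with $m$ routes and cost $Z$ satisfies
$$M\le m^{1-\beta}\big(\eta'(m+\mathrm{Len})\big)^\beta\le\Big(\frac Z{2H}\Big)^{1-\beta}(\eta'Z)^\beta.$$
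Hence $Z/(8HM)=\Omega\big((H/\log^2H)^\beta\big)$, which exceeds $(\log n)^{\beta-\delta}$ for large $b$. □

The proof of Theorem 3 uses a lemma that turns networks into solutions of the relaxation.

**Lemma 4.** *Let each location $u$ carry a random demand $Y_u\ge0$. Let $\|\cdot\|$ be a monotone norm on functions of the scenario such that every $X\ge0$ with $\|X\|\le1$ is acceptable. Let $G$ be a connected loopless multigraph on the locations and the depot, with maximum degree $t$. Assume that the number $\operatorname{cut}(\mathcal U)$ of edges leaving any set $\mathcal U$ of locations is at least $\|Y(\mathcal U)\|$.*

*Fix $\gamma\in(0,1)$ and $K\ge4t/\gamma$, and place $K$ customers with demand $(1-\gamma)Y_u/K$ at each location $u$. Then $\mathrm{LP}(\bar d)\le2c(G)$.*

*Proof.* Direct each edge of $G$ both ways and fix an Euler tour. It visits location $u$ some $t_u\le t$ times. Independently for each $u$, order its customers uniformly at random, cut the order into $t_u$ nonempty blocks of fixed sizes, and serve one block per visit. This gives a route plan, possibly infeasible, of cost $2c(G)$. Let $x$ be its expected arc vector. Then $x$ satisfies the degree constraints, and $x[S]\ge1$ for all nonempty $S$.

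Let $S$ contain $j_u=\alpha_uK$ customers of location $u$, and set $\alpha_0=0$. Then $x[S]=z_1+z_2$ with
$$z_1=\sum_{\text{arcs }(u,v)}(1-\alpha_u)\alpha_v,\qquad z_2=\sum_u\frac{K-t_u}K\cdot\frac{j_u(K-j_u)}{K-1}.$$
Let $\hat{\mathcal U}$ contain each location $u$ independently with probability $\alpha_u$. By Jensen's inequality,
$$z_1=\mathbb E\operatorname{cut}(\hat{\mathcal U})\ge z:=\Big\|\sum_u\alpha_uY_u\Big\|.$$

Put $k=\lfloor x[S]\rfloor\ge1$. We claim that $z\le k+\gamma/4$. Let $\Gamma=\sum_u\min\{j_u,K-j_u\}$, and recall that $t/K\le\gamma/4$.

- If $\Gamma=0$, then $x[S]=z_1$ is an integer, so $k\ge z$.
- If $\Gamma\ge2$, then $\sum_uj_u(K-j_u)/(K-1)\ge4/3$. So $z_2\ge1$ and $k\ge z$.
- If $\Gamma=1$, then $S$ differs in one customer from the customers of some set $\mathcal U$ of locations, and $|z_1-\operatorname{cut}(\mathcal U)|\le t/K$. Since $z_2\ge3/4$, we get $k\ge\operatorname{cut}(\mathcal U)\ge z-\gamma/4$.

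Now divide the customers of $S$ at each location as evenly as possible among $k$ routes. Each route receives at most $j_u/k+1$ customers from $u$. The cut at the depot shows that $\|\sum_uY_u\|\le t$. Each load therefore has norm at most
$$(1-\gamma)(z/k+t/K)\le(1-\gamma)(1+\gamma/2)\le1.$$
Thus $\bar d(S)\le k\le x[S]$. □

**Proof of Theorem 3.** *Upper bound in (i).* Let $x$ satisfy the degree constraints, and let $z$ be its cost. Flow conservation and the triangle inequality give
$$\int_0^\infty x[T_r]\,\mathrm dr=\sum_{i,j}x_{ij}[c_{0j}-c_{0i}]_+=\frac12\sum_{i,j}x_{ij}|c_{0j}-c_{0i}|\le\frac z2.\tag{8}$$
If $x$ is feasible for $\mathrm{LP}(d^\mu)$, then $x[T_r]\ge\mu(T_r)$, and (8) implies $\mathrm{Rad}\le z$.

The undirected version of $x$ has value at least $2$ on every cut. In a metric, the Christofides tour costs at most $3/2$ times any such vector (Wolsey, 1980; Goemans and Bertsimas, 1993). Partition this tour as in the proof of Theorem 1 (i), treating all marked customers as large. For every $Q_1<Q_0$, this gives $\mathrm{OPT}\le\frac32z+2\,\mathrm{Rad}/Q_1$. Letting $Q_1\uparrow Q_0$ proves the bound.

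*Lower bound in (i).* Take a NO hypergraph, for instance the one obtained from disjoint copies of the complete graph on six vertices. Build the instance of Section 3.2 with $\gamma>0$ and $D=\lceil H^{3/2}\rceil$.

Form $G$ from $3^{H-h+1}$ copies of $G_u$ for every node $u$ of depth $h-1$, $h=1,\dots,H$, and from $M$ copies of the edge between the origin and the depot. Then
$$c(G)\le MD+\sum_{h=1}^Hb^{h-1}\,3^{H-h+1}\,3\tau^{h-1}=M(D+3H).$$
A node of depth $h-1$ has at most $3^{H-h+1}$ active leaves below it. In every scenario, the active leaves can therefore be joined to the depot by edge-disjoint paths through the trees of their ancestors.

Hence Lemma 4 applies for large $K$, with the maximum norm and with $Y_u$ the indicator that leaf $u$ is active. It gives $\mathrm{LP}(d)\le\mathrm{LP}(\bar d)\le M(2D+6H)$. Now (7) bounds the gap from below. Let $H\to\infty$, and then $\gamma\downarrow0$ and $Q'\downarrow Q_0$.

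*Part (ii).* For an integer $r\ge2$, take $k=r^2$ locations at mutual distance $1$ and at distance $r$ from the depot. There are $k$ equiprobable scenarios, and $Y_u$ equals $r$ in scenario $u$ and $0$ otherwise. With $\|X\|=(\mathbb EX^2)^{1/2}$ we have $\|Y(\mathcal U)\|=\sqrt{|\mathcal U|}\le\min\{r,|\mathcal U|\}$.

Let $G$ join location $1$ to the depot by $r$ edges and to every other location by one edge. Lemma 4 with $\gamma=1/2$ and $K=16k$ gives $\mathrm{LP}(\bar d)\le4k$. The instance has $n=16r^4$ customers with demands at most $1/(32r)$, so it satisfies (S).

Suppose that a feasible route visits $j$ locations and serves a fraction $\alpha_u$ of location $u$. Then $\sum_u\alpha_u^2\le4$, so $\sum_u\alpha_u\le2\sqrt j$. The route costs at least
$$r+j\ge2\sqrt{rj}\ge\sqrt r\sum_u\alpha_u.$$
Thus $\mathrm{OPT}\ge k\sqrt r$, and the gap is at least $\sqrt r/4=\Omega(n^{1/8})$. □

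**Proof of Proposition 3.** For $j=1,\dots,J$, let $t_j=2^{1-j}$, so that $t_J\le p_{\min}$. View $(0,1]$ as a probability space, and let $I_j$ be the indicator of $(0,t_j]$. Let $u_j$ be the least number in $\{2,4,8,\dots\}$ with $u_jI_j\notin\mathcal A$. Then $u_j\le2/t_j$ and $u_jI_j/2\in\mathcal A$. Define
$$U(t)=\frac1J\sum_j\frac{[t-u_j]_+}{t_ju_j},\qquad e_j=\frac{\mathbb E[X-u_j]_+}{t_ju_j}.$$

If $e_j\ge1$, then $\mathbb E[X-t]_+\ge\mathbb E[u_jI_j-t]_+$ for all $t\ge0$, so $X\notin\mathcal A$ by (R). Hence $X\in\mathcal A$ implies $\mathbb E\,U(X)\le1$.

Conversely, suppose that $\mathbb E\,U(X)\le1$, that is, $\sum_je_j\le J$. Let $X^*$ be the non-increasing, left-continuous function on $(0,1]$ with the distribution of $X$. Markov's inequality gives $X^*\le u_j(1+2e_j)$ on $(t_j/2,t_j]$. For $j=J$ this extends to $(0,t_J]$, where $X^*$ is constant. Hence
$$X^*\le\sum_j(2+4e_j)\cdot\frac{u_jI_j}2.$$
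The coefficients sum to at most $6J$, and $0$ is acceptable. By (C) and (R), $X/(6J)\in\mathcal A$. □

**Proof of Proposition 4.** Every route that meets $S\subseteq T$ enters $S$ at least once. Therefore
$$q^w(S)-u_j\,x[S]\le\sum_{R\cap S\ne\emptyset}\big(q^w(R)-u_j\big)\le\sum_{R\cap T\ne\emptyset}[q^w(R)-u_j]_+.$$
The left-hand side of (2) is thus at most $\sum_{R\cap T\ne\emptyset}\mathbb E\,U(\tilde q(R))$. This is at most the number of routes that meet $T$, which is at most $x[T]$.

For separation, maximize $q^w(S)-u_jx[S]$ over $S\subseteq T$ for each pair $(w,j)$. Each of these is a minimum cut problem. □

**Proof of Theorem 4.** Let $x$ be optimal for $\mathrm{LP}^\star$, with cost $z$. Customers at distance zero from the depot are served individually at no cost.

*Step 1: A forest of clusters.* Fakcharoenphol et al. (2004) show how to sample, in polynomial time, nested partitions $\mathcal P_\ell$ of the customers and the depot with the following properties. Blocks of $\mathcal P_\ell$ have diameter at most $2^\ell$. The top partition has one block, and at the bottom level $2^\ell$ is below the smallest positive distance. For all $i$ and $j$, the sum of $2^\ell$ over the levels that separate $i$ from $j$ has expectation $O(\log n)\,c_{ij}$.

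Call a block $C$ of level $\ell(C)$ *remote* if all its points are at distance at least $2^{\ell(C)}$ from the depot. Sub-blocks of remote blocks are remote, so the remote blocks form a forest. Attach each remaining customer as a leaf below its bottom-level block.

The parent block of a root of level $\ell$ is not remote. Hence the customers $i$ of that root satisfy $2^\ell\le c_{0i}\le2^{\ell+2}$. Moreover,
$$\Phi:=\sum_{C\text{ remote}}2^{\ell(C)}x[C]\qquad\text{has}\qquad\mathbb E\Phi=O(\log n)\,z.$$
For each $\ell$, choose $r_\ell\in(2^{\ell-1},2^\ell]$ to minimize $y_\ell:=x[T_{r_\ell}]$. By (8), $\sum_\ell2^\ell y_\ell\le z$. All roots of level $\ell$ are contained in $T_{r_\ell}$.

*Step 2: Provisional vehicles.* For a node $C$ of the forest, let $k(C)$ be the least power of two that is at least the minimum of $x[C']$ over $C'=C$ and the ancestors $C'$ of $C$. Then $k$ does not increase from parent to child, it equals $1$ at the leaves, and $1\le k(C)\le2x[C]\le2|C|$.

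Give each root $C$ its own set of $k(C)$ vehicles, at most $2n$ in total. Each other node $C$ independently receives a uniformly random subset of $k(C)$ of its parent's vehicles. This assigns each customer to one vehicle. Let $X_v$ be the load of vehicle $v$.

Order the customers of $v$ by a depth-first traversal. Charge each step of positive length to the highest block that it enters. The resulting path has length at most $2\sum_C2^{\ell(C)}$, where the sum is over the blocks that received $v$. If the root of $v$ has level $\ell$, cut the path greedily into *segments* of length at most $2^\ell$. A path yields at most $1+\text{length}/2^\ell$ segments.

Let $n_\ell$ be the number of segments under roots of level $\ell$. Then
$$\sum_\ell2^\ell n_\ell\le3\sum_{C\text{ remote}}2^{\ell(C)}k(C)\le6\Phi.\tag{9}$$
Any subset of such a segment can be served by a route of cost at most $9\cdot2^\ell$.

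*Step 3: Bounding the loads.* Fix $w$, $j$ and $\ell$, and consider the trees with roots of level $\ell$. On their customers, choose a maximal vector $0\le f\le q^w$ with $f(C)\le u_jk(C)$ for all nodes $C$. This vector does not depend on the random assignment.

Every customer with $f_i<q_i^w$ lies in a node whose constraint is tight, and the highest tight nodes are disjoint. Each such node $C$ has an ancestor $C'$, possibly itself, with $x[C']\le k(C)$. Let $S_{wj}\subseteq T_{r_\ell}$ be the union of these $C'$. Since $x[\cdot]$ is subadditive,
$$\sum_i(q_i^w-f_i)=\sum_{C\text{ highest tight}}\big(q^w(C)-u_jk(C)\big)\le q^w(S_{wj})-u_j\,x[S_{wj}].\tag{10}$$

Fix a vehicle $v$, and let $f_v(C)$ be the sum of $f_i$ over the customers in $C$ that are assigned to $v$. Put
$$L=\log_2(2n),\qquad\theta=\frac1{3L},\qquad\zeta(C)=\theta\Big(1+\frac1L\Big)^{\log_2k(C)}\frac{f(C)}{u_jk(C)}.$$
Since $\log_2k(C)\le L$, we have $\zeta(C)\le\theta\,\mathrm e\le1/L$. We claim that
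$$\mathbb E\big[\exp(\theta f_v(C)/u_j)\ \big|\ C\text{ receives }v\big]\le\exp\zeta(C).$$

This holds with equality at the leaves. Suppose that $C'$ has received $v$. Its children $C$ then receive $v$ independently, with probabilities $\rho=k(C)/k(C')$. By induction, child $C$ contributes a factor of at most $1+\rho(\mathrm e^{\zeta(C)}-1)$.

If $\rho=1$, this factor equals $\mathrm e^{\zeta(C)}$. Otherwise $k(C')\ge2k(C)$, and $\mathrm e^\zeta-1\le\zeta(1+1/L)$ bounds the factor by $\exp(\rho\,\zeta(C)(1+1/L))$. In both cases the factor is at most
$$\exp\Big(\theta\Big(1+\frac1L\Big)^{\log_2k(C')}\frac{f(C)}{u_jk(C')}\Big).$$
Multiplying over the children proves the claim.

Let $\Lambda=3L\ln(16\mathrm e\,nWJ)$. Applying the claim at the root with Markov's inequality, the total $f$-load of $v$ exceeds $\Lambda u_j$ with probability at most $1/(16nWJ)$. So with probability at least $7/8$, this occurs for no triple $(v,w,j)$.

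On that event, $\sum_v[X_v^w-\Lambda u_j]_+$ is at most the left-hand side of (10), where $v$ ranges over the vehicles with roots of level $\ell$. Multiply by $p_wa_j/\Lambda$, sum over $w$ and $j$, and apply (2) with $T=T_{r_\ell}$. This gives
$$\sum_v\mathbb E\,U(X_v/\Lambda)\le y_\ell/\Lambda,$$
with the expectation taken over the scenarios. Since $U$ is convex with $U(0)=0$, it is superadditive. Therefore the numbers $\beta_P=1+\mathbb E\,U(\tilde q(P)/\Lambda)$ of the segments $P$ under roots of level $\ell$ satisfy
$$\sum_P\beta_P\le n_\ell+y_\ell/\Lambda.\tag{11}$$

*Step 4: Feasible routes.* Convexity gives $\mathbb E\,U(\tilde q(P)/(\Lambda\beta_P))\le1$. Hence $Y_P:=\tilde q(P)/(\lambda\Lambda\beta_P)$ is acceptable. Let $m_P=\lceil4\lambda\Lambda\beta_P\rceil$. If $m_P\ge|P|$, serve the customers of $P$ individually. Otherwise, assign them independently and uniformly to $m_P$ routes. At most $n$ routes are created in total.

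In scenario $w$, the load $X$ of such a random route is a sum of independent variables in $[0,\bar q]$, where $\bar q=1/(2\ln(4nW))$ by (S). Its mean over the assignment is $\bar X=q^w(P)/m_P$. From $\mathbb E\exp(X/\bar q)\le\exp(2\bar X/\bar q)$ we obtain
$$\mathbb P\big[X>2\bar X+\tfrac12\big]\le\exp\Big(-\frac1{2\bar q}\Big)=\frac1{4nW}.$$
So with probability at least $3/4$, every such route has load at most $\frac12Y_P+\frac12$ in all scenarios. These routes are feasible by (C) and (R).

Since $m_P\le5\lambda\Lambda\beta_P$, inequalities (9) and (11) bound the total cost by
$$45\lambda\Lambda\sum_\ell2^\ell\big(n_\ell+y_\ell/\Lambda\big)\le45\lambda\Lambda\,(6\Phi+z).$$
Finally, $\Phi\le8\,\mathbb E\Phi$ with probability at least $7/8$. All three events hold together with probability at least $1/2$, and the cost is then $O(\lambda\Lambda\log n)\,z$, as claimed. The special cases follow from Proposition 3 and from the 2-surrogates of Section 5. □
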